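# Volume Charts for Detecting Emerging Communities Before the Spectrum Separates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian network model behind Spectral-CUSUM, $m$ emerging communities become visible in the smallest sample eigenvalues after about $n$ observations, where $n$ is the number of nodes. We determine how much earlier they can be detected. At average run length $\gamma\ge n$, the optimal delay of spectral procedures is $n-\Theta(n(n/\gamma)^{\kappa})+O(\log\gamma)$, with $\kappa=(\sqrt{m^4+64}-m^2)/8$. A chart based on Gram determinants attains it. The probability of an early alarm has a phase transition at exactly two communities. A corresponding delay law holds for spiked covariance changes of fixed strength.

## I. Introduction

A spectral method for monitoring a large network must wait for its window to fill. In the model of Zhang, Xie and Xie [1], the precision matrix of the node features changes from $\sigma^2I$ to $AA^\top+\sigma^2I$, where $A$ records membership in $m$ new communities. The variance therefore collapses along $m$ unknown directions. Spectral-CUSUM estimates them from the smallest eigenvalues of a sample covariance matrix, which is singular until the window holds $n$ samples.

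*Can the communities be detected before then, and how much earlier?* Three informal observations guide the answer.

- *Rank gives no warning.* Any $n-m$ vectors lie in a subspace of codimension $m$.
- *Volume does.* A window of $n-d$ post-change samples tends to span too small a volume. This carries about $(m^2/4)\log(n/d)$ nats of information.
- *Waiting also has a cost.* That volume fluctuates on a time scale of $d$ steps. A longer window thus has more opportunities to raise a false alarm.

The last two effects are both of order $\log(n/d)$. We show that their competition determines the best expected saving over $n$ samples. It is of order $n(n/\gamma)^{\kappa_m}$, where

$$\kappa_m=\frac{\sqrt{m^4+64}-m^2}{8}.\tag{1}$$

For example, $\kappa_1\approx0.883$, $\kappa_2=(\sqrt5-1)/2$ and $\kappa_3\approx0.380$. Alarms that ignore the data correspond to exponent one.

We also find the optimal probability of an early alarm when $\gamma/n\to\infty$. With one community it tends to zero. With three or more it can tend to one for run lengths almost as large as $n^{m^2/4}$. Two communities are critical.

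Section II sets up the problem and Section III describes the procedure. Section IV states the results, whose proofs are in the Appendix.

### A. Literature

*Subspace change detection.* Spectral-CUSUM [1], Subspace-CUSUM [2], its multi-rank extension [3] and window-limited CUSUM [4] are analyzed as $\gamma\to\infty$ in fixed dimension. Extreme-eigenvalue charts appear in [5], and we use one as a final safeguard.

*High-dimensional monitoring.* Malinas et al. [6] study plug-in CUSUM rules in growing dimension. Bao et al. [7] monitor linear spectral statistics. Their delay theorem requires a change in the limiting spectrum, which excludes changes of fixed rank.

*Spiked covariance testing.* A spike of strength $h$ leaves the bulk at $n/h^2$ samples [8]. The closest earlier work is that of Onatski, Moreira and Hallin [9], who find the optimal power below this threshold for a single sample of fixed size. We know of no earlier result on how far below the threshold the optimal sequential delay lies.

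*Lower bounds and multiscale tests.* The classical delay bounds [10], [11] are first-order bounds. Our converse starts by summing over change-points, as in the optimality theory of the Shiryaev–Roberts rule [12]. It then accounts for false alarms separately at each time scale, losing only a constant factor. Scale-dependent thresholds are familiar from [13].

*Log-correlated fields.* Overlapping Wishart matrices give rise to a Gaussian free field [14]. In that picture, $m=2$ is the critical point of one-dimensional multiplicative chaos [15]. This analogy and the truncation method of [16] suggested Theorem 2, although we use no result from that theory.

## II. Problem Setup

### A. Emerging communities

The independent features $v_t\in\mathbb R^n$ have law $\mathcal N(0,\sigma^{-2}I)$ for $t\le\tau$ and $\mathcal N(0,(AA^\top+\sigma^2I)^{-1})$ for $t>\tau$. Write $AA^\top=U\operatorname{diag}(\lambda_1,\dots,\lambda_m)U^\top$ with $U^\top U=I_m$. For 0–1 memberships, the $\lambda_i$ are the community sizes. The normalized samples $x_t=\sigma v_t$ satisfy

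$$x_t\sim\mathcal N(0,I)\quad(t\le\tau),\qquad x_t\sim\mathcal N(0,I+UHU^\top)\quad(t>\tau),\tag{2}$$

where $H=\operatorname{diag}(h_i)$, $h_i=\rho_i-1$ and $\rho_i=\sigma^2/(\sigma^2+\lambda_i)$. We call the limit $\rho_1=\dots=\rho_m=0$ the *noiseless model*.

### B. Performance measures

Let $\mathbb P_{\tau,U}$ be the law (2), let $\mathbb P_\tau$ be its average over Haar-distributed $U$, and let $\mathbb P_\infty$ be the law without a change. For a possibly randomized stopping time $T$, the average run length (ARL) is $\mathbb E_\infty T$. The expected detection delay (EDD) and its optimal value are

$$\mathrm{EDD}(T)=\sup_{\tau,U}\operatorname{ess\,sup}\mathbb E_{\tau,U}[(T-\tau)^+\mid\mathcal F_\tau],\qquad \mathcal D(\gamma)=\inf_{\mathbb E_\infty T\ge\gamma}\mathrm{EDD}(T).$$

Our lower bounds hold even for the smaller quantity $\sup_\tau\mathbb E_\tau[T-\tau\mid T>\tau]$.

The results have two readings. For real-valued memberships, which [1] allows, $U$ is arbitrary and the bounds concern all procedures. For any fixed 0–1 membership matrix, they concern all *spectral* procedures, meaning those unchanged by a common orthogonal transformation of the samples. Such procedures perform identically for every $U$, and Spectral-CUSUM is one of them. Rules that exploit the 0–1 structure, such as monitoring the sum of all features, are not covered and can be faster.

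## III. Detection Procedures

### A. The averaged likelihood ratio

For a window $I=(s,t]$, let $L(I)$ be the likelihood ratio of its samples under $\mathbb P_0$ against $\mathbb P_\infty$. Set $L(\emptyset)=1$ and $L_w=L((0,w])$. Both laws are orthogonally invariant, so they have the same conditional law given the Gram matrix $G_I=(x_i^\top x_j)_{i,j\in I}$.

Under $\mathbb P_\infty$, this matrix is Wishart with $n$ degrees of freedom. After a noiseless change it has $n-m$ degrees of freedom. For $|I|\le n-m$, dividing the two densities shows that the noiseless likelihood ratio is the *volume statistic*

$$V(I)=\frac{(\det G_I)^{-m/2}}{\mathbb E_\infty(\det G_I)^{-m/2}},\qquad V(\emptyset)=1.$$

### B. The volume chart

Given an integer $N$ and a positive even integer $\delta<N/2$, list the numbers $2^i\delta<N/2$, $i\ge0$, as $d_1>\dots>d_J=\delta$. Put $a_j=d_j/N$, so that $2^{-j-1}\le a_j<2^{-j}$. The chart uses $N=n$.

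> **Algorithm 1 (Volume chart).** Fix a threshold $b$ and let $k=\lceil2\log\gamma\rceil$. Using complete windows only, stop at the first time $t$ at which either condition holds.
>
> 1. For some $j$, the time $t$ is a multiple of $d_j/2$ and $a_j^2\,V((t-n+d_j,t])>b$.
> 2. The smallest eigenvalue of $\sum_{t-n-k<i\le t}x_ix_i^\top$ is at most $(k+1)^2/(e^4(n+k))$.

The chart needs neither eigenvectors nor community sizes.

## IV. Theoretical Analysis

### A. Preliminary

**Assumption 1.** The number $m$ is fixed, and $n\sum_i\sigma^2/\lambda_i\le K$ for a constant $K$.

This holds when $\sigma$ is bounded and each community contains a fixed fraction of the nodes. Until Section IV-F, positive constants $c,C$ depend only on $m$ and $K$. Put

$$\mu=m^2/4,\qquad\kappa=\kappa_m,\qquad p=\frac1{1-\kappa},\qquad\epsilon_k=\frac1{(k+1)(k+2)}.$$

Then $\sum_{k\ge0}\epsilon_k=1$. The equation $\kappa^2+\mu\kappa=1$ is equivalent to

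$$\mu p(p-1)=2p-1.\tag{3}$$

**Lemma 1 (Moments of the volume).** Along nested windows, under $\mathbb P_\infty$,

$$V(I)=\prod_{k=n-|I|+1}^n\xi_k$$

with independent mean-one factors. Fix $\bar q\ge2$, and let $0\le q\le\bar q$ and $|I|=n-d$ with $d\ge2m\bar q$. Then

$$\mathbb E_\infty V(I)^q\asymp(n/d)^{\mu q(q-1)}.$$

Under the law with density proportional to $V(I)^q$, the factors remain independent. Under that law, $\log V(I)$ has mean $\mu(2q-1)\log(n/d)+O(1)$ and variance $2\mu\log(n/d)+O(1)$, and sums of $\log\xi_k$ over subsets of an interval $(u,8u]$ have bounded fourth moments. The constants depend only on $m$ and $\bar q$.

**Lemma 2 (Effect of the noise).** Under Assumption 1, let $|I|=n-d$ with $d\ge m+4$.

(a) $L(I)\le e^{K/2}V(I)$.

(b) For $y>0$, $\ \mathbb P_0(V(I)>y)\ge\mathbb E_\infty[V(I);V(I)>e^{m/2}y]-C/d^2$.

(c) As $d\to\infty$, the total variation distance between the noisy and noiseless $\mathbb P_0$-laws of the window tends to zero, uniformly in $n$.

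### B. ARL/EDD performance analysis

The next two lemmas reduce the sequential problem to fixed-window tests. Neither uses Gaussianity.

**Lemma 3 (Achievability).** At multiples of $d_j/2$, apply to the last $N-d_j$ samples a test of size $\alpha_j$ and power $\beta_j$. At multiples of an integer $g$, apply to the last $N'\ge N$ samples a test of size $\alpha'$ and power $\beta'$. Suppose the powers do not depend on $U$. The time $T$ of the first rejection satisfies

$$\mathbb E_\infty T\ge\frac12\Big(\frac{\alpha'}g+\sum_j\frac{2\alpha_j}{d_j}\Big)^{-1},\qquad \mathrm{EDD}(T)\le\frac{N'+g-1}{\beta'}-\frac14\sum_jd_j\beta_j.$$

**Lemma 4 (Converse).** Let $\Psi(b)=\sum_ja_j\mathbb E_\infty(L_{N-d_j}-b/a_j^2)^+$. If $\mathbb E_\infty T\ge\gamma\ge N$, then for every $b>0$,

$$\sup_\tau\mathbb E_\tau[T-\tau\mid T>\tau]\ge N-2\delta-\frac{8N^2b}\gamma-160N\sum_{k\ge0}2^{-k}\Psi(b\epsilon_k/5).$$

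### C. Choice of the threshold

Both bounds are governed by one sum.

**Lemma 5 (Summing over scales).** Let $V_0=1,V_1,\dots,V_J$ be positive with independent successive ratios, and let $\mathbb P^*$ have density proportional to $V_J^p$. Suppose that

$$\mathbb EV_j^p\asymp2^{j\mu p(p-1)},\qquad\mathbb E^*\log V_j=\mu(2p-1)j\log2+O(1),$$

and that the variables $\log(V_j/V_{j-1})$ have bounded fourth moments under $\mathbb P^*$. For $2^{-j-1}\le a_j\le2^{-j}$, define

$$F(b)=\sum_{j=1}^Ja_j\,\mathbb E[V_j;\,a_j^2V_j>b].$$

Then $F(b)\le Cb^{1-p}$ for all $b>0$. Moreover, there are $\theta>1/(p-1)$ and $J_0$ such that $F(b)\ge cb^{1-p}$ whenever $J\ge J_0$ and $1\le b\le2^{\theta J}$. The constants depend only on $\mu$ and the constants in the hypotheses.

The volume tests will thus have false alarm rate $O(b^{-p}/n)$ and save order $nb^{1-p}$ samples. In Algorithm 1 we take

$$b=C_1(\gamma/n)^{1/p}\tag{4}$$

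with $C_1=C_1(m)$ large, and we fix an even $\delta\ge2m\max(p,2)+4$ depending only on $m$.

### D. Second-order optimality

**Theorem 1 (Optimal delay).** Under Assumption 1, for all $n\ge n_0(m,K)$ and all $\gamma\ge n$,

$$n-Cn\Big(\frac n\gamma\Big)^{\kappa_m}-C\ \le\ \mathcal D(\gamma)\ \le\ n-cn\Big(\frac n\gamma\Big)^{\kappa_m}+2\log\gamma+C.$$

The volume chart with threshold (4) has ARL at least $\gamma$ and attains the upper bound.

In particular, for fixed $\varepsilon>0$ and large $n$,

$$n-\mathcal D(\gamma)\asymp n(n/\gamma)^{\kappa_m}\qquad\text{throughout }\ n\le\gamma\le n^{1+1/\kappa_m-\varepsilon}.$$

### E. Probability of an early alarm

An expected saving may come from rare events. We therefore also consider the best guaranteed probability of saving $d$ samples,

$$\Pi(\gamma,d)=\sup_{\mathbb E_\infty T\ge\gamma}\ \inf_{\tau,U}\ \mathbb P_{\tau,U}(T\le\tau+n-d\mid T>\tau).$$

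Let $Q$ be the standard normal tail function.

**Theorem 2 (Transition at two communities).** Under Assumption 1, suppose that $d$, $s=\log(n/d)$ and $R=\gamma/n$ all tend to infinity. Then

$$\Pi(\gamma,d)=o(1)+\begin{cases}0,&m=1,\\[1mm] 2Q\Big(\dfrac{\log R}{\sqrt{2s}}\Big),&m=2,\\[3mm] Q\Big(\dfrac{\log R-(\mu-1)s}{\sqrt{2\mu s}}\Big),&m\ge3.\end{cases}$$

For example, let $m\ge3$ and $\gamma=n^a$ with $1<a<m^2/4$. The optimal probability of saving $n^\eta$ samples, $0<\eta<1$, drops from one to zero at $\eta=(m^2-4a)/(m^2-4)$.

### F. Spikes of fixed strength

We now replace Assumption 1 by a fixed matrix $H$ in (2). Negative $h_i$ give the community model with fixed ratios $\lambda_i/\sigma^2$. Positive $h_i$ give the emerging subspace model of [2], [3].

**Theorem 3.** Let $h_1,\dots,h_m$ be all positive or all in $(-1,0)$. Suppose that $h=\max_i|h_i|$ is attained $r$ times, and let $N=\lfloor n/h^2\rfloor$. There are $c,C>0$, depending only on $H$, such that for every fixed $R\ge1$,

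$$cR^{-\kappa_r}\le\liminf_{n\to\infty}\Big(1-\frac{\mathcal D(RN)}N\Big)\le\limsup_{n\to\infty}\Big(1-\frac{\mathcal D(RN)}N\Big)\le CR^{-\kappa_r}.$$

Only the strongest spikes affect the exponent. Under Assumption 1 every $h_i$ equals $-1+O(1/n)$, which explains why all $m$ communities count in Theorem 1 even when their sizes differ.

## V. Conclusion

Emerging communities can be detected spectrally before the sample covariance matrix becomes invertible. The optimal saving is a power law with exponent (1), and monitoring volumes attains its order. We have not determined the leading constant. Extending Theorem 3 to $R$ growing polynomially in $n$ also remains open.

## Appendix

We use the following standard fact [17]. If $W$ is a $w\times w$ Wishart matrix with $\nu\ge w$ degrees of freedom and scale $\Sigma$, then for fixed $z\ne0$,

$$\frac{z^\top\Sigma^{-1}z}{z^\top W^{-1}z}\sim\chi^2_{\nu-w+1}.\tag{5}$$

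### Proof of Lemma 1

Adding a sample to a window of length $n-k$ multiplies its Gram determinant by the squared distance from the new sample to the span of the others. This is a $\chi_k^2$ variable independent of those samples. Hence $\xi_k$ is $(\chi_k^2)^{-m/2}$ divided by its mean.

Let $\phi_k(q)=\log\mathbb E\xi_k^q$. Since $\mathbb E(\chi_k^2)^{-z}=2^{-z}\Gamma(k/2-z)/\Gamma(k/2)$,

$$\phi_k''(q)=\mu\,(\log\Gamma)''\big((k-mq)/2\big)=2\mu/k+O(k^{-2}).$$

The next two derivatives are $O(k^{-2})$. Using $\phi_k(0)=\phi_k(1)=0$, we obtain

$$\phi_k(q)=\mu q(q-1)/k+O(k^{-2}),\qquad\phi_k'(q)=\mu(2q-1)/k+O(k^{-2}).$$

The tilt has product form, and the derivatives of $\phi_k$ at $q$ are the tilted cumulants of $\log\xi_k$. Summing over $k$ gives all the claims. ∎

### Proof of Lemma 2

Put $w=n-d$ and $k=d-m+1\ge5$. After the change, $G_I=G_0+B$. Here $G_0$ is Wishart with $n-m$ degrees of freedom, and $B=\sum_i\rho_iz_iz_i^\top$ for independent standard normal $z_i\in\mathbb R^w$. On positive definite matrices, $G_0$ has density

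$$f(G)\propto(\det G)^{(k-2)/2}e^{-\operatorname{tr}G/2}.$$

(a) We have $f(G-B)\le f(G)e^{\operatorname{tr}B/2}$, and

$$\mathbb Ee^{\operatorname{tr}B/2}=\prod_i(1+\sigma^2/\lambda_i)^{w/2}\le e^{K/2}.$$

Average over $B$ and divide by the pre-change density.

(b) Let $\zeta=\operatorname{tr}(G_0^{-1}B)$. By (5), $\zeta=\sum_i\rho_i\|z_i\|^2/X_i$, where each $X_i$ is $\chi_k^2$ and independent of $z_i$. Since $n\sum_i\rho_i\le K$, Minkowski's inequality gives $\mathbb E\zeta^2\le C/d^2$.

Outside an event of probability $C/d^2$, we therefore have $\det G_I\le e^\zeta\det G_0\le e\det G_0$. The claim follows because the law of $G_0$ has density $V$ relative to the pre-change law.

(c) Given $B$, the total variation distance between $G_0+B$ and $G_0$ is $\mathbb E[(1-f(G_0+B)/f(G_0))^+\mid B]$. Furthermore,

$$\log\frac{f(G_0+B)}{f(G_0)}=\frac12\sum_i\rho_i\|z_i\|^2\Big(\frac{k-2}{X_i}-1\Big)+O(k\zeta^2).$$

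This tends to zero in probability as $d\to\infty$, uniformly in $n$. Averaging over $B$ proves the claim. ∎

### Proof of Lemma 3

Let $\alpha=\alpha'/g+\sum_j2\alpha_j/d_j$. A union bound gives $\mathbb P_\infty(T\le t)\le\alpha t$, so $\mathbb E_\infty T\ge1/(2\alpha)$.

Fix $\tau$ and $U$. We can select disjoint post-change windows of the final test so that the $i$th ends by $\tau+i(N'+g-1)$. Let $B$ be $N'+g-1$ times the index of the first that rejects. Then $B\ge N$ and $\mathbb EB=(N'+g-1)/\beta'$.

The first wholly post-change window at scale $j$ ends by $\tau+N-d_j/2$. Let $E_j$ be the event that it rejects. Since the $d_j$ are dyadic,

$$(T-\tau)^+\le B-\max_j\frac{d_j}2\mathbf 1_{E_j}\le B-\frac14\sum_jd_j\mathbf 1_{E_j}.$$

The right side is independent of $\mathcal F_\tau$. Take expectations. ∎

### Proof of Lemma 4

If $\mathbb E_\infty T=\infty$, truncate $T$ at a large deterministic time. This preserves the ARL constraint and does not increase the delay. We may thus assume $\mathbb E_\infty T<\infty$.

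*Step 1: summing over change-points.* Let $\ell=\tau+N-T$ be the saving. On $\{T>\tau\}$ we have $\ell<N$, and the intervals $D_j=[2d_j,4d_j)$ cover $[2\delta,N)$. Define

$$Z_j(t)=\frac1{2d_j}\sum_{\substack{0\le s<t\\ s+N-t\in D_j}}L((s,t]).$$

Changing measure on each event $\{T=t\}$ gives, for every $E\in\mathcal F_T$,

$$\sum_{\tau\ge0}\mathbb P_\tau(T>\tau,\ \ell\in D_i,\ E)=2d_i\,\mathbb E_\infty[Z_i(T);E].\tag{6}$$

For a given $\tau$, put

$$Z_j^*=\max\{Z_j(t):t>\tau,\ \tau+N-4d_j<t\le\tau+N\}.$$

If $T>\tau$ and $\ell\in D_i$ with $i\ge j$, then $Z_j(T)\le Z_j^*$. All the $Z_j^*$ depend only on samples after $\tau-N$. They are therefore independent of the event $\{T>\tau-N\}$, which contains $\{T>\tau\}$. Also,

$$\sum_{\tau\ge0}\mathbb P_\tau(T>\tau)=\mathbb E_\infty T,\qquad\sum_{\tau\ge0}\mathbb P_\tau(T>\tau-N)=\mathbb E_\infty T+N.\tag{7}$$

*Step 2: a maximal inequality.* We claim that

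$$\mathbb P_\tau(Z_j^*>y)\le20\,\mathbb E_\infty(L_{N-d_j}-y/5)^+.\tag{8}$$

Write $d=d_j$. Cover the range of $t$ by the four blocks $(a,a+d]$ with $a=\tau+N-id$, $1\le i\le4$, discarding any that end by time $\tau$. For one block, put $s_0=(a-N+2d)^+$ and

$$M_t=L((\tau\vee s_0,t])+\frac1{2d}\sum_{\substack{s\ge0\\ a-N+2d<s<a-N+5d}}L((s,t]),\qquad s_0\le t\le a+d.\tag{9}$$

This is a $\mathbb P_\infty$-martingale in the filtration of the samples after $s_0$, and it dominates $Z_j(t)$ on the block. Its first term is the density of $\mathbb P_\tau$ in that filtration. Its coefficients sum to at most $5/2$, and all its windows have length at most $N-d$.

Let $S$ be the first time that $M_t>y$. Since $u\mathbf 1_{u>y}\le2(u-y/2)^+$, optional stopping gives

$$\mathbb P_\tau(S\le a+d)\le\mathbb E_\infty[M_S;S\le a+d]\le2\,\mathbb E_\infty(M_{a+d}-y/2)^+.$$

For nonnegative weights of sum at most $5/2$,

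$$\Big(\sum_i\omega_iu_i-y/2\Big)^+\le\sum_i\omega_i(u_i-y/5)^+.$$

Finally, $\mathbb E_\infty(L_w-y/5)^+$ is nondecreasing in $w$ by Jensen's inequality. Each block thus contributes at most $5\,\mathbb E_\infty(L_{N-d}-y/5)^+$, which proves (8).

*Step 3: combining the scales.* By (6),

$$\Delta:=\sum_\tau\mathbb E_\tau[\ell;\,T>\tau,\ \ell\ge2\delta]\le8N^2\,\mathbb E_\infty\sum_ia_i^2Z_i(T).$$

In the last sum, the indices $i$ with $\sum_{j\le i}a_j^2Z_j(T)\le b$ contribute at most $b$ in total. For every other $i$, some $j\le i$ satisfies $a_j^2Z_j(T)>b\epsilon_{i-j}$. Applying (6) again, followed by (7) and (8), yields

$$\begin{aligned}\Delta&\le8N^2b+4\sum_{j\le i}d_i\sum_\tau\mathbb P_\tau\big(T>\tau,\ \ell\in D_i,\ a_j^2Z_j(T)>b\epsilon_{i-j}\big)\\&\le8N^2b+80(\mathbb E_\infty T+N)\,N\sum_{k\ge0}2^{-k}\Psi(b\epsilon_k/5).\end{aligned}$$

Here we used $d_{j+k}=2^{-k}Na_j$. By the first identity in (7),

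$$\inf_\tau\mathbb E_\tau[\ell\mid T>\tau]\le2\delta+\Delta/\mathbb E_\infty T.$$

Since $\mathbb E_\infty T\ge\gamma\ge N$, the lemma follows. ∎

### Proof of Lemma 5

We use the exponential tilt of Cramér's ruin estimate. Put $S_0=0$, $S_j=\log(a_j^2V_j)$ and $z=\log b$. By (3),

$$a_j\cdot a_j^{2(p-1)}\,\mathbb EV_j^p\asymp1.$$

Changing measure therefore gives

$$F(b)\asymp b^{1-p}\sum_{j=1}^J\mathbb E^*\big[e^{-(p-1)(S_j-z)};S_j>z\big].\tag{10}$$

Under $\mathbb P^*$, the increments of $S_j$ are independent with bounded fourth moments. Moreover $\mathbb E^*S_j=vj+O(1)$, where (3) gives

$$v=(\mu(2p-1)-2)\log2=\frac{1+\mu(p-1)^2}{p-1}\log2.$$

The fourth-moment inequality yields $\mathbb P^*(S_{j+k}-S_j\le1)\le C/k^2$. Conditioning on the first visit to an interval, we obtain

$$\sup_u\sum_{j=0}^J\mathbb P^*(u\le S_j\le u+1)\le C.\tag{11}$$

Splitting $(z,\infty)$ into unit intervals now bounds the sum in (10) from above.

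For the lower bound, choose $\theta$ strictly between $1/(p-1)$ and $v/\log2$. If $0\le z\le\theta J\log2$ and $J$ is large, Chebyshev's inequality gives $\mathbb P^*(S_J>z)\ge3/4$. By (11), the probability that the first passage above $z$ overshoots by more than $u$ is at most

$$\sum_j\sum_{i\ge0}\mathbb P^*(i\le z-S_{j-1}<i+1)\,\mathbb P^*(S_j-S_{j-1}>u+i)\le C\sum_{i\ge0}(u+i)^{-4}.$$

This is below $1/4$ for a large constant $u$. The sum in (10) is then at least $e^{-(p-1)u}/2$. ∎

### Proof of Theorem 1

Take $N=n$ and $R=\gamma/n$. By Lemma 1, the variables $V_j=V((0,n-d_j])$ satisfy the hypotheses of Lemma 5 under $\mathbb P_\infty$.

*Lower bound.* Lemma 2(a) gives

$$\Psi(b)\le e^{K/2}F(e^{-K/2}b)\le Cb^{1-p}.$$

Since $\sum_k2^{-k}\epsilon_k^{1-p}<\infty$, Lemma 4 yields

$$\mathcal D(\gamma)\ge n-2\delta-8nb/R-Cnb^{1-p}.$$

Take $b=R^{1/p}$, for which $b/R=b^{1-p}=R^{-\kappa}$.

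*False alarms.* The volume tests have $\alpha_j\le(a_j^2/b)\,\mathbb E_\infty[V_j;a_j^2V_j>b]$. With the threshold (4) and $C_1$ large,

$$\sum_j\frac{2\alpha_j}{d_j}\le\frac{2F(b)}{Nb}\le\frac1{4\gamma}.\tag{12}$$

For a standard Gaussian $n\times(n+k)$ matrix $X$ with $k\ge4$, [18, Proposition 10.4] states that

$$\mathbb P\Big(\|X^\dagger\|\ge u\,\frac{e\sqrt{n+k}}{k+1}\Big)\le u^{-(k+1)},\qquad u\ge1.$$

With $u=e$, the eigenvalue test has size $\alpha'\le e^{-k-1}\le1/(4\gamma)$. Lemma 3 with $g=1$ gives ARL at least $\gamma$.

*Delay.* Let $W$ be the matrix in the eigenvalue test for a post-change window, and let $u_1$ be the first column of $U$. By (5),

$$\lambda_{\min}(W)\le1/(u_1^\top W^{-1}u_1)\sim\rho_1\chi^2_{k+1}.$$

Since $\rho_1\le K/n$ and $k\ge2\log n$, the test threshold exceeds $6\rho_1(k+1)$ for $n\ge n_0$. A Chernoff bound gives $\beta'\ge1-e^{-k-1}\ge1-\gamma^{-2}$. Hence $(n+k)/\beta'\le n+2\log\gamma+2$.

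By Lemma 2(b),

$$\sum_jd_j\beta_j\ge nF(e^{m/2}b)-C\sum_jd_j^{-1}\ge nF(e^{m/2}b)-C.$$

If $R\le n^{1/\kappa}$, then $b\le C_1n^{1/(p-1)}$. As $2^J\asymp n$, the lower bound in Lemma 5 applies for $n\ge n_0$ and gives

$$\sum_jd_j\beta_j\ge cnR^{-\kappa}-C.$$

If $R>n^{1/\kappa}$, this inequality is trivial because $nR^{-\kappa}<1$. Lemma 3 completes the proof. ∎

### Proof of Theorem 2

The upper bound below uses the averaged law $\mathbb P_\tau$, and the lower bound uses a spectral rule. The event of interest involves only $n-d$ post-change samples. By Lemma 2(c), we may therefore work in the noiseless model, where $L=V$. Steps 1 and 2 of the proof of Lemma 4 remain valid, since they use only windows of length at most $n-\delta$.

Take $N=n$ and $\delta\asymp d$. Define the nested, possibly empty, windows and variables

$$W_j=(\tau+4d_j,\ \tau+n-4d_j],\qquad Y_j=\log\big(a_jV(W_j)\big).$$

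Under $\mathbb P_\tau$, Lemma 1 with $q=1$ shows that $Y_j$ has independent increments with bounded fourth moments, and

$$\mathbb EY_j=(\mu-1)j\log2+O(1),\qquad\operatorname{Var}Y_j=2\mu j\log2+O(1).\tag{13}$$

Its law does not depend on $\tau$, and $J\log2=s+O(1)$.

*Upper bound.* Choose an even $\delta\in[d/4,d/2]$, and assume $\mathbb E_\infty T<\infty$ as before. Fix $u>1$. By (6),

$$\sum_\tau\mathbb P_\tau(T>\tau,\ \ell\ge d)\le\mathbb E_\infty\sum_j2d_jZ_j(T).$$

The terms with $2d_jZ_j(T)\le\gamma\epsilon_j/u$ contribute at most $\gamma/u$. Apply (6) and (7) to the others. Since the events $\{\ell\in D_j\}$ are disjoint,

$$\Pi\le\frac1u+\Big(1+\frac1R\Big)\sup_\tau\mathbb P_\tau\big(\exists j:\ 2a_jZ_j^*>R\epsilon_j/u\big).\tag{14}$$

We next compare $Z_j^*$ with $V(W_j)$. For $t$ in one of the four blocks, every window $I$ in (9) contains $W_j$, and $V(W_j)$ is known at the start of the block. Lemma 1 gives

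$$\mathbb E_\infty\frac{V(I)^2}{V(W_j)}\le\prod_{d_j<k\le\min(8d_j,n)}\mathbb E\xi_k^2\le C.$$

Let $S$ be the first time in the block with $M_t>yV(W_j)$. Optional stopping and Cauchy–Schwarz give

$$\mathbb P_\tau(S\le a+d_j)\le\mathbb E_\infty[M_S;S\le a+d_j]\le\frac1y\,\mathbb E_\infty\frac{M_{a+d_j}^2}{V(W_j)}\le\frac Cy.$$

Hence $\mathbb P_\tau(Z_j^*>yV(W_j))\le C/y$. Taking $y=u/\epsilon_j$ and summing over $j$, we turn (14) into

$$\Pi\le\frac Cu+\frac1R+\mathbb P\big(\exists j:\ Y_j>\log R-\log(2u^2/\epsilon_j^2)\big).\tag{15}$$

*Lower bound.* Choose an even $\delta\in[2d,4d]$. Use the volume windows of Algorithm 1, but reject when $d_jV(I)>4J\gamma$. Markov's inequality gives $\sum_j2\alpha_j/d_j\le1/(2\gamma)$, so the ARL is at least $\gamma$.

The first post-change window $I_j$ at scale $j$ contains $W_j$ and ends by $\tau+n-d$. Also $\mathbb E_\tau[V(W_j)/V(I_j)]\le1$. With probability at least $1-1/J$, we thus have $V(I_j)\ge V(W_j)/J^2$ for all $j$. These windows are independent of $\{T>\tau\}$, so

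$$\Pi\ge\mathbb P\big(\max_jY_j>\log R+\log(4J^3)\big)-1/J.\tag{16}$$

*Evaluation.* We use (13) in each of the three cases.

- If $m=1$, the drift is negative. For fixed $u$ and large $R$, the fourth-moment inequality bounds the probability in (15) by $C\sum_jj^2/(j+\log R)^4=o(1)$.
- If $m=2$, the means are bounded. The functional central limit theorem and the reflection principle show that $\max_jY_j/\sqrt{2s}$ converges in law to $|\mathcal N(0,1)|$.
- If $m\ge3$, the drift is positive. For large $z$, we have $\mathbb P(\max_jY_j-Y_J>z)\le C\sum_kk^2/(k+z)^4\le C/z$. Hence $(\max_jY_j-(\mu-1)s)/\sqrt{2\mu s}$ is asymptotically standard normal.

In the last two cases the limit laws are continuous, and the thresholds in (15) and (16) differ from $\log R$ by $O(\log s)=o(\sqrt s)$. Let $n\to\infty$ and then $u\to\infty$. ∎

### Proof of Theorem 3

*Step 1: the fixed-window limit.* Let $w/n\to y$, and write $L_w(z)$ for the averaged likelihood ratio with spikes $z=(z_1,\dots,z_m)$. For $z\in(0,y^{-1/2})^m$, [9, Theorem 3] shows that the finite-dimensional distributions of $\log L_w$ converge under $\mathbb P_\infty$. The limit is Gaussian, with covariance

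$$-\tfrac12\sum_{i,i'}\log(1-yz_iz'_{i'})$$

and mean equal to minus half its variance. Equivalently, $L_w$ converges to

$$\mathcal L(z)=\exp\sum_{k\ge1}\Big(g_k\sqrt{\frac{y^k}{2k}}\sum_iz_i^k-\frac{y^k}{4k}\Big(\sum_iz_i^k\Big)^2\Big),$$

where the $g_k$ are independent standard normal variables.

That theorem does not cover negative spikes, so we extend it. Both $\mathcal L$ and

$$L_w(z)=\mathbb E_U\prod_{t\le w}\prod_{i\le m}(1+z_i)^{-1/2}\exp\frac{z_i(u_i^\top x_t)^2}{2(1+z_i)}$$

are analytic on the complex polydisc $\|z\|_\infty<\min(1,y^{-1/2})$. Let $U,U'$ be independent Haar frames, $\Omega=U^\top U'$ and $Z=\operatorname{diag}(z)$. Gaussian integration gives

$$\mathbb E_\infty|L_w(z)|^2\le\mathbb E\,|\det(I-Z\Omega\bar Z\Omega^\top)|^{-w/2}\le\mathbb E\det(I-\Omega\Omega^\top)^{-w\|z\|_\infty^2/2}.$$

For the second inequality, expand the log-determinant and use Hölder's inequality in the form

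$$|\operatorname{tr}(Z\Omega\bar Z\Omega^\top)^k|\le\|z\|_\infty^{2k}\operatorname{tr}(\Omega\Omega^\top)^k\le\|z\|_\infty^2\operatorname{tr}(\Omega\Omega^\top)^k.$$

The variable $\det(I-\Omega\Omega^\top)$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}((n-m-i+1)/2,m/2)$ variables, $1\le i\le m$ [17]. The last expectation therefore tends to $(1-y\|z\|_\infty^2)^{-m^2/2}$.

The second moments are thus locally bounded. By the mean value inequality and Montel's theorem, the $L_w$ are tight as random analytic functions. Every subsequential limit has the finite-dimensional distributions of $\mathcal L$ at positive real points. These values determine an analytic function, so convergence in law holds on the whole polydisc. This includes the negative spikes we need.

*Step 2: the sum over scales.* Fix $J$ and take $\delta=2\lceil N2^{-J-2}\rceil$. For large $n$ there are exactly $J$ scales, and $a_j\to2^{-j-1}$. By Step 1, $\log L_{N-d_j}$ converges in law to $\mathcal N(-v_j/2,v_j)$, where

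$$v_j=-\frac12\sum_{i,i'}\log\Big(1-(1-2^{-j-1})\frac{h_ih_{i'}}{h^2}\Big)=\frac{r^2}2j\log2+O(1).$$

The $v_j$ increase. For a Brownian motion $B$, the variables $V_j=\exp(B_{v_j}-v_j/2)$ satisfy Lemma 5 with $\mu=r^2/4$ and $p=1/(1-\kappa_r)$, uniformly in $J$. The likelihood ratios and their limits all have mean one, so

$$F_n(b):=\sum_ja_j\mathbb E_\infty[L_{N-d_j};\,a_j^2L_{N-d_j}>b]\longrightarrow F(b).$$

*Step 3: the two bounds.* We have $\Psi\le F_n\le1$. Lemma 4 with $b=R^{1/p}$ and dominated convergence give

$$\limsup_n\big(1-\mathcal D(RN)/N\big)\le2^{-J}+CR^{-\kappa_r}.$$

Let $J\to\infty$.

For the other direction, take $b=C_1R^{1/p}$ with $C_1$ large, and choose $J\ge J_0$ with $b\le2^{\theta J}$. At scale $j$, reject when $a_j^2L(I)>b$. As in (12), these tests have total false alarm rate at most $1/(4RN)$ for large $n$. Their powers satisfy $\sum_jd_j\beta_j=NF_n(b)$.

For the final test, take $N'=\lceil(1+\varepsilon)N\rceil$ and $g=\lceil\varepsilon N\rceil$. Then $n/N'\to\omega=h^2/(1+\varepsilon)$. By [8], each spike with $|h_i|>\sqrt\omega$ produces a sample eigenvalue converging to $(1+h_i)(1+\omega/h_i)$. This limit exceeds $(1+\sqrt\omega)^2$ if $h_i>0$ and is below $(1-\sqrt\omega)^2$ if $h_i<0$. Without a change, the corresponding extreme eigenvalue converges to that edge.

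An extreme-eigenvalue test therefore has $\alpha'\to0$ and $\beta'\to1$. For large $n$, Lemma 3 gives ARL at least $RN$ and

$$\mathrm{EDD}/N\le1+2\varepsilon-cR^{-\kappa_r}+o(1).$$

Let $\varepsilon\to0$. ∎
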